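# The Smallest Eigenvalue in Compressive Reinforcement Learning: Sharp Bounds and All Limit Laws for Gaussian Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive reinforcement learning solves a projected Bellman equation in a random subspace of a large feature space. Its error bounds depend on the smallest eigenvalue of the compressed Gramian matrix, which Liu and Mahadevan showed to be positive whenever the features have enough rank. We determine how far this statement can be strengthened for Gaussian projections of dimension at least two, with no further assumption on the features. First we find the size of the eigenvalue up to absolute constants. Our main result then identifies all of its nondegenerate limit laws. One explicit function of the feature spectrum decides between two regimes. The limit is Tracy–Widom if and only if this function diverges. Every other limit is the bottom of the spectrum of a random operator from an explicit family, and each member of the family occurs. The results also apply to the symmetric parts of the fixed point, Bellman residual and hybrid systems.

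## 1 Introduction

Random projections make least-squares policy evaluation affordable when the feature set is overcomplete. A Gaussian matrix compresses the features to dimension $d$, and the value function is fitted in the compressed space [6]. Liu and Mahadevan [9] treat fixed point (FP), Bellman residual (BR) and hybrid solutions in this space as oblique projections. The estimation term in their Theorem 1 carries the factor $\sqrt{d/\nu}$, where $\nu$ is the smallest eigenvalue of the compressed Gramian. Their Theorem 2 says that $\nu>0$ when the original Gramian has rank at least $d$.

Quantitative versions are known in several regimes. Ghavamzadeh et al. [6] bound $\nu$ from below using the smallest original eigenvalue, and Dereziński et al. [3] do so using the eigenvalues from index $2d$ onward. Both bounds can be exponentially loose. Fan and Johnstone [5] prove a Tracy–Widom limit for proportional dimensions, a bounded spectrum and a regular spectral edge. For square and nearly square problems, hard-edge laws are known for flat spectra [12], spiked spectra [13] and certain correlated models [19]. Häggblom [8] gives small-ball asymptotics in the square case. To our knowledge, no published result describes the limit laws of $\nu$ under the rank condition alone.

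In this paper we give such a description. Three numbers are computed from the feature spectrum: a location $\ell$, a scale $\Delta$ and an edge dimension $\Omega$. We show that $d\nu$ has order $\ell$ and fluctuates on exactly the scale $\Delta$. Its limit is Tracy–Widom precisely when $\Omega\to\infty$, and we classify the limits for bounded $\Omega$. The main tool is an exact diffusion representation that holds for every spectrum. It extends the Riccati diffusion of [14, 1], which was derived from tridiagonal models for flat and spiked spectra.

The paper proceeds as follows. Section 2 fixes notation and recalls the results we use. Section 3 constructs the diffusion. Section 4 proves finite-sample bounds, and Section 5 finds the limit laws. Section 6 gives examples and the consequences for oblique projections.

## 2 Compressed Gramian Matrices

Let $\Phi$ be the feature matrix of a path of length $n$, and let $K=\Phi'\Phi/n$. We condition on the path. The projection $C$ has $d$ rows and i.i.d. $N(0,1/d)$ entries, independent of the path. Put $\nu=\lambda_{\min}(CKC')$.

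Let $\lambda_1\ge\dots\ge\lambda_D$ be the positive eigenvalues of $K$. **We assume throughout that $2\le d\le D$.** By rotational invariance, $d\nu$ has the law of
$$X=\lambda_{\min}(W),\qquad W=\sum_{j=1}^D\lambda_jg_jg_j',$$
where the $g_j\in\mathbb R^d$ are independent standard Gaussian vectors. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The letter $c$ denotes a positive absolute constant that may change between uses.

**Definition 1:** For $s>0$ let
$$q_j(s)=\frac{\lambda_j}{\lambda_j+s},\qquad f(s)=s\Big(\sum_jq_j(s)-d+1\Big).$$
Let $\mu$ be the unique solution of $\sum_jq_j(\mu)^2=d-1$, and put $p_j=q_j(\mu)$. The *location*, *edge dimension* and *scale* are
$$\ell=f(\mu)=\mu\sum_jp_j(1-p_j),\qquad \Omega=\sum_jp_j^2(1-p_j),\qquad \Delta=\mu\min(\Omega^{1/2},\Omega^{1/3}).$$

The location is the classical formula for the spectral edge [15], with $d-1$ in place of $d$. Note that $\ell\ge\mu\Omega$.

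**Proposition 1:** The number $\omega=\sum_{j\ge d}p_j^2=\sum_{j<d}(1-p_j^2)$ satisfies $\Omega/2\le\omega\le6\Omega$. Moreover, with $r=s/\mu$,
$$\ell-f(s)=(r-1)^2J,\qquad J=\mu\sum_j\frac{p_j^2(1-p_j)}{p_j+r(1-p_j)},\qquad \frac{\mu\Omega}{\max(1,r)}\le J\le\frac{\mu\Omega}{\min(1,r)}.\tag{1}$$

**Proof:** Splitting $\Omega$ at index $d$ gives $\Omega\le2\omega$. If $p_d\le1/2$, the terms with $j\ge d$ give $\Omega\ge\omega/2$. Otherwise the terms with $j<d$ give $\Omega\ge\omega/6$.

For (1), substitute $q_j(s)=p_j/(p_j+r(1-p_j))$ and $d-1=\sum p_j^2$, and use
$$p+(r-1)p^2-\frac{rp}{p+r(1-p)}=\frac{(r-1)^2p^2(1-p)}{p+r(1-p)}.\qquad\square$$

We will use the following known results.

**Lemma 1** [7, 17]: Let $\Gamma$ be a standard Gaussian matrix and $\tilde g,h$ independent standard Gaussian vectors. If $u,v$ range over compact sets and $\psi$ is continuous, then
$$\Pr\big(\min_u\max_v[u'\Gamma v+\psi(u,v)]<t\big)\le2\Pr\big(\min_u\max_v[\|v\|\tilde g'u+\|u\|h'v+\psi(u,v)]\le t\big).$$

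Write $S\sim\mathcal W(N,m)$ if $S=\Gamma\Gamma'$ for an $N\times m$ standard Gaussian $\Gamma$ with $m\ge N$. Then $\Gamma=S^{1/2}Q'$, where $Q$ is a uniform orthonormal frame independent of $S$. Let $\lambda_i^\uparrow$ denote the $i$-th smallest eigenvalue.

**Lemma 2:** Let $S\sim\mathcal W(N,m)$.

(a) [2] $\Pr\big(\lambda_{\min}(S)\le\delta^2(m-N+1)^2/m\big)\lesssim\delta$.

(b) ([16] and interlacing) $\mathbb E\lambda_i^\uparrow(S)\lesssim(m-N+i)^2/m$.

(c) [12] If $m-N=k$ is fixed and $N\to\infty$, the finite-dimensional laws of $(N\lambda_i^\uparrow(S))_i$ converge to those of a positive sequence $\xi^{(k)}$, the hard-edge process.

**Lemma 3** [14, 1]: The solution of
$$dy=(x+z-y^2)\,dz+2\,dB_z,\qquad y(0)=M,\tag{2}$$
almost surely either explodes to $-\infty$ in finite time or tends to $+\infty$. Let $G(x,M)$ be the probability of the latter. As $M\to\infty$, it converges to the GOE Tracy–Widom distribution function $F_1(x)$. Also, $1-F_1(x)=\exp(-(2/3+o(1))x^{3/2})$ as $x\to\infty$.

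## 3 A Diffusion Representation

Fix a threshold $t$ and let $g$ be a further independent standard Gaussian vector. Define
$$F(s,\lambda)=\Pr(W-sgg'\succ tI).$$
This function is smooth, since it integrates a Gaussian density over a fixed set. It decreases in $s$, increases in each $\lambda_j$, and tends to $\Pr(X>t)$ as $s\downarrow0$.

The next identity is related to Muirhead's differential equations [10]. It is a finite-dimensional counterpart of the boundary value problem in [1], and we derive it directly.

**Proposition 2:** Let $\partial=s\,\partial/\partial s$ and $V_0=t/s+d-\sum_jq_j(s)$. For every real $t$ and every $D$, including $D<d$,
$$2\partial^2F+V_0\,\partial F+\sum_j\lambda_jq_j(s)\frac{\partial F}{\partial\lambda_j}=0.\tag{3}$$

**Proof:** Put $x_0=\sqrt s\,g$, $x_j=\sqrt{\lambda_j}\,g_j$ and $A=\sum_{j\ge1}x_jx_j'-x_0x_0'-tI$. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\,1_{A\succ0}]$. We apply Gaussian integration by parts to two vector fields.

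The first field has components $(x_0'x_j)x_j$ in $x_0$ and $(x_0'x_j)x_0$ in $x_j$. It leaves $A$ unchanged, and gives
$$\langle(x_0'x_j)^2\rangle=sq_j\big\langle\|x_0\|^2+\|x_j\|^2\big\rangle.$$
The second has the single component $Ax_0$ in $x_0$, and gives
$$\Big\langle\sum_{j\ge1}\|x_j\|^2-(d+2)\|x_0\|^2-td\Big\rangle=\frac1s\Big\langle\sum_{j\ge1}(x_0'x_j)^2-\|x_0\|^4-t\|x_0\|^2\Big\rangle.$$

To see that there are no boundary terms, multiply $1_{A\succ0}$ by $\chi(\det A/\eta)$, where $\chi$ is smooth, zero below 1 and one above 2. The derivative of $\det A$ along the two fields is $0$ and $-2\|x_0\|^2\det A$, respectively. The extra term is therefore at most a constant times $\|x_0\|^21_{0<\det A\le2\eta}$. Its mean vanishes as $\eta\downarrow0$.

Set $Q_0=\|x_0\|^2/s$ and $Q_j=\|x_j\|^2/\lambda_j$. Substituting the first identity into the second and dividing by $s$ yields
$$\Big\langle(Q_0-d)^2-2Q_0+V_0(Q_0-d)+\sum_{j\ge1}q_j(Q_j-d)\Big\rangle=0.$$
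Differentiating the Gaussian density gives
$$2\partial F=\langle Q_0-d\rangle,\qquad4\partial^2F=\langle(Q_0-d)^2-2Q_0\rangle,\qquad2\lambda_j\frac{\partial F}{\partial\lambda_j}=\langle Q_j-d\rangle.$$
This proves (3). $\square$

**Definition 2:** For $t>0$, the *spectral flow* is
$$d\log s=V_0\,d\tau+2\,dB_\tau,\qquad d\lambda_j=\lambda_jq_j(s)\,d\tau.$$

The flow does not explode, since $V_0$ is bounded below, and is bounded above on $s\ge1$. By (3), $F$ is a bounded martingale along it. A subscript $\tau$ will denote a quantity computed from the spectrum at time $\tau$.

Differentiating $\sum p_j^2=d-1$ shows that $\dot\mu_\tau/\mu_\tau$ is a weighted average of the $q_j(s)$, and so lies in $[0,1]$. Each $\log(\lambda_j/\mu_\tau)$ therefore moves at speed at most 1, which gives $|\dot\Omega_\tau|\le2\Omega_\tau$. In particular,
$$\mu_\tau\asymp\mu,\qquad\Omega_\tau\asymp\Omega\qquad(0\le\tau\le1).$$

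Since $\mu_\tau$ maximizes $f$, we have $\dot\ell_\tau=\sum_j\lambda_jq_j(s)(1-p_j)^2$. Put $r=s/\mu_\tau$ and $w=\log r$, and evaluate $J$ at the current state. Then (1) gives
$$\dot\ell_\tau=J,\qquad dw=V\,d\tau+2\,dB_\tau,\qquad V=\frac{t-\ell_\tau+(r-1)^2J}{s}+\vartheta_\tau,\quad\vartheta_\tau\in[0,1].\tag{4}$$

## 4 Finite-sample Analysis

We begin with two estimates that will also serve as terminal conditions for the flow.

**Proposition 3:** For each $\eta>0$ there is $c_\eta>0$ with the following property. If $s>0$ and
$$y\ge\eta\Big[\sum_{j<d}(1-q_j(s))+\sum_{j\ge d}q_j(s)^2\Big],$$
then $\Pr\big(\lambda_{\min}(W-sgg')<f(s)-sy\big)\le c_\eta^{-1}e^{-c_\eta y}$.

**Proof:** We may assume $y\ge16$. Put $A=\sum_{j<d}\lambda_jg_jg_j'$, $\Gamma=(g_j)_{j\ge d}$ and $\Lambda=\operatorname{diag}(\lambda_j)_{j\ge d}$. Then
$$\lambda_{\min}(W-sgg')=\min_{\|u\|=1}\max_v\big[u'\Gamma v+u'(A-sgg')u-v'\Lambda^{-1}v/4\big].$$
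Apply Lemma 1 with $v$ in a ball, and let its radius grow. Since $\|v\|\tilde g'u\ge-s(\tilde g'u)^2-\|v\|^2/(4s)$, the auxiliary problem is at least
$$\lambda_{\min}(A-sgg'-s\tilde g\tilde g')+s\sum_{j\ge d}q_jh_j^2.$$
By the Chernoff bound, $\sum_{j\ge d}q_j(h_j^2-1)\le-y/2$ has probability at most $\exp(-y^2/(16\sum_{j\ge d}q_j^2))\le e^{-\eta y/16}$.

Put $n_0=\sum_{j<d}(1-q_j)\le y/\eta$ and $t=-s(n_0+y/2)$. It remains to bound the probability that the first term is at most $t$. Let
$$U(z)=\Pr\big(\lambda_{\min}(A-se^zgg')\le t\big)=\Pr\big(g'(A-tI)^{-1}g\ge e^{-z}/s\big).$$
Proposition 2 applied to $A$ gives $2U''+V_0U'\ge0$. For a small $\delta=\delta(\eta)$ and all $z\le2\delta$,
$$V_0\le1+n_0e^{2\delta}-(n_0+y/2)e^{-2\delta}\le-y/4.$$
Hence $U'(z-\delta)\le e^{-\delta y/8}U'(z)$ on this range. Since $U(-\infty)=0$, integration gives $U(\delta)\le e^{-\delta y/8}$.

If $\lambda_{\min}(A-sgg'-s\tilde g\tilde g')\le t$, then the $2\times2$ matrix $[g\ \tilde g]'(A-tI)^{-1}[g\ \tilde g]$ has norm at least $1/s$. Its quadratic form is then at least $e^{-\delta}/s$ at some point of a fixed net of the unit circle, whose size depends only on $\delta$. At each point this has probability $U(\delta)$. A union bound finishes the proof. $\square$

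**Remark:** For $x\ge\sqrt\Omega$ take $s=\mu\sqrt\Omega/x\le\mu$. Since $p_j\le q_j(s)\le p_j\mu/s$, the bracket in Proposition 3 is at most $12x^2$. By (1), $\ell-f(s)\le x\mu\sqrt\Omega$. Taking $y=x^2$ gives
$$\Pr\big(X<\ell-2x\mu\sqrt\Omega\big)\lesssim e^{-cx^2}\qquad(x\ge\sqrt\Omega).\tag{5}$$

**Proposition 4:** We have $\mathbb EX\le\ell+O(\mu\Omega)$ and $\mathbb E(X-\ell)_+\lesssim\mu(\Omega+\sqrt\Omega)$.

**Proof:** Let $m=\max(d-1,\#\{j:p_j>1/2\})$ and $W_m=\sum_{j\le m}\lambda_jg_jg_j'$. Testing $W$ on a bottom eigenvector of $W_m$ gives
$$X\le\lambda_{\min}(W_m)+\sum_{j>m}\lambda_jh_j^2$$
with independent standard Gaussians $h_j$. For $p_j\le1/2$,
$$0\le\lambda_j-\mu p_j(1-p_j)\le3\mu p_j^2,\qquad\lambda_j\le2\mu p_j.\tag{6}$$
The sum thus has mean at most $\ell+3\mu\omega$ and variance at most $8\mu^2\omega$. It suffices to prove $\mathbb E\lambda_{\min}(W_m)\lesssim\mu\omega$. This is trivial if $m=d-1$.

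Otherwise $k=m-d+1\le4\omega$. Let $R=\operatorname{diag}(1/\lambda_1,\dots,1/\lambda_d)$, so that $\operatorname{tr}R\ge\sum_{j<d}(1-p_j)/\mu\ge\omega/(2\mu)$. Write $W_m=S^{1/2}Q'\Lambda QS^{1/2}$, with $S\sim\mathcal W(d,m)$ and $\Lambda=\operatorname{diag}(\lambda_j)_{j\le m}$. By interlacing and the orthogonal invariance of $S$, $\lambda_{\min}(W_m)$ is stochastically at most $1/\|S^{-1/2}RS^{-1/2}\|$.

Let $\Pi$ project onto the bottom $i=\min(3,d)$ eigenvectors of $S$. It is independent of the eigenvalues, and $\|S^{-1/2}RS^{-1/2}\|\ge\operatorname{tr}(\Pi R)/(3\lambda_i^\uparrow(S))$. For $d>3$, the entry $\Pi_{11}$ has law $\mathrm{Beta}(3/2,(d-3)/2)$, and otherwise $\Pi=I$. So $\mathbb E\Pi_{11}^{-1}\le d$, and Jensen's inequality gives $\mathbb E[1/\operatorname{tr}(\Pi R)]\le d/\operatorname{tr}R$. By Lemma 2(b), $\mathbb E\lambda_{\min}(W_m)\lesssim k^2/\operatorname{tr}R\lesssim\mu\omega$. $\square$

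**Theorem 1:** For every $K$ of rank at least $d\ge2$ and every $\delta>0$,
$$\Pr(\nu\le\delta^2\ell/d)\lesssim\delta,\qquad\mathbb E\nu\asymp\ell/d.$$

**Proof:** Proposition 4 gives $\mathbb EX\lesssim\ell$, so only the first claim needs proof. Put
$$\kappa=\ell/\mu,\qquad k=\max(1,\lfloor\kappa\rfloor),\qquad\alpha=\max(1,1/\kappa),\qquad m=d-1+k.$$
Since $\sum p_j=d-1+\kappa$, we have $\sum_j\min(1,\alpha p_j)\ge m$. For $\kappa<1$ this follows from concavity, as the minimum occurs at $(1,\dots,1,\kappa,0,\dots,0)$.

Choose positive $\pi_j\le\min(1,\alpha p_j)$ with sum $m$, and an independent random $m$-element set $\mathcal I$ with inclusion probabilities $\pi_j$. Given the $g_j$, the matrix $\widetilde W=\sum_{j\in\mathcal I}(\lambda_j/\pi_j)g_jg_j'$ has mean $W$. Concavity of $\lambda_{\min}$ and Markov's inequality give
$$\Pr(X\le t)\le2\Pr(\lambda_{\min}(\widetilde W)\le2t).$$

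The matrix $R=\operatorname{diag}(\pi_j/\lambda_j)_{j\in\mathcal I}$ satisfies
$$\|R\|\le\alpha/\mu\le2k/\ell,\qquad\mathbb E\operatorname{tr}R\le\alpha^2\kappa/\mu\le4k^2/\ell.$$
Write $\widetilde W=S^{1/2}Q'R^{-1}QS^{1/2}$, where $S\sim\mathcal W(d,m)$ and $S,Q,R$ are independent. Since $(Q'R^{-1}Q)^{-1}\preceq Q'RQ$, we have $\|\widetilde W^{-1}\|\le\|R^{1/2}QS^{-1/2}\|^2$.

Jensen's inequality lets us replace $\sqrt m\,Q$ by a standard Gaussian matrix $\Gamma$ at constant cost [18]. Chevet's inequality, $\mathbb E\|A_1\Gamma A_2\|^2\lesssim\|A_1\|_F^2\|A_2\|^2+\|A_1\|^2\|A_2\|_F^2$, then gives
$$Y:=\ell\,\mathbb E\big[\|\widetilde W^{-1}\|\,\big|\,S\big]\lesssim\frac{k^2\|S^{-1}\|+k\operatorname{tr}S^{-1}}{m}.$$

Each of the two terms exceeds $y$ with probability $O(y^{-1/2})$. For the first, this is Lemma 2(a). For the second, $g'S^{-1}g$ is distributed as a ratio $\chi_d^2/\chi_k^2$ of independent variables. Given $S$, it exceeds $\frac12\operatorname{tr}S^{-1}$ with probability at least $1/12$, by the Paley–Zygmund inequality.

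Therefore $\Pr(X\le\delta^2\ell)\le2\mathbb E\min(1,2\delta^2Y)\lesssim\delta$. $\square$

**Remark:** The power $\delta^2$ cannot be improved, already for $K=I$ and $D=d$ [4].

## 5 Limit Law Analysis

We now consider arbitrary sequences of pairs $(K,d)$ and suppress the sequence index.

### 5.1 Diverging edge dimension

Here $\Omega\to\infty$. Put $\varepsilon=\Omega^{-1/3}$, so that $\Delta=\mu/\varepsilon$ and $\mu\Omega=\Delta/\varepsilon^2$. We first control the flow outside the window $|r-1|=O(\varepsilon)$.

**Proposition 5:** Let $t=\ell-x\Delta>0$, and let $\Omega$ be sufficiently large.

(a) If $x$ exceeds an absolute constant and $s\le\mu e^{-2\varepsilon}$, then $1-F\lesssim e^{-cx}+e^{-c\Omega}$.

In (b) and (c), fix $x_1$, fix $M$ sufficiently large in terms of $x_1$, and suppose $|x|\le x_1$.

(b) If $s\ge\mu(1+\varepsilon M^2)$, then $F\le O(1/M)+o(1)$, uniformly as $\Omega\to\infty$.

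(c) Start the flow at $s<\mu(1-\varepsilon M)$. Let $\zeta$ be the first time at which $r=1-\varepsilon M$ or $\ell_\tau=\ell+\Delta$. Then $\zeta\lesssim\varepsilon^2$ and $\mathbb E(\ell_\zeta-\ell)\lesssim\Delta/M$.

**Proof:** (a) Stop the flow when $w=0$ or $\tau=1$. Until then $J\gtrsim\mu\Omega$, so $\ell_\tau-t\gtrsim\Delta(x+\tau/\varepsilon^2)$. For $w\in[-2\varepsilon,0]$ we also have $(r-1)^2J/s\lesssim1/\varepsilon$. If $x$ is large, (4) therefore gives $V\le-2\kappa/\varepsilon$ on this interval, where $\kappa=c(x+\tau/\varepsilon^2)$.

Let $\chi$ be smooth and nondecreasing, zero below $-2$ and one above $-1$. The process $\chi(w/\varepsilon)e^{\kappa w/\varepsilon}$ starts at 0 and equals 1 when $w=0$. Its drift is
$$e^{\kappa w/\varepsilon}\Big[\chi\Big(\frac{\dot\kappa w+\kappa V}{\varepsilon}+\frac{2\kappa^2}{\varepsilon^2}\Big)+\frac{V\chi'}{\varepsilon}+\frac{2\chi''+4\kappa\chi'}{\varepsilon^2}\Big]\lesssim\frac{(1+\kappa)e^{-\kappa}}{\varepsilon^2},$$
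because the first two terms in the bracket are nonpositive. Integrating in $\tau$ shows that $w$ reaches 0 by time 1 with probability $O(e^{-cx})$.

If it does not, then $s_1\le\mu_1$ and $\ell_1-t\gtrsim\mu_1\Omega_1$. At $s=\mu_1$ the bracket in Proposition 3 is at most $12\Omega_1$. That proposition and monotonicity in $s$ give $1-F\lesssim e^{-c\Omega}$ at time 1. Optional stopping proves (a).

For (b) and (c), consider the region where $\tau\le1$, $\ell_\tau\le\ell+\Delta$ and $|r-1|\ge\varepsilon M$. Put $\eta=|r-1|/\max(1,r)\ge\varepsilon M/2$. By (1), $(r-1)^2J\gtrsim M^2\Delta$, while $|t-\ell_\tau|\le(x_1+1)\Delta$. Hence
$$V\ge\frac{(r-1)^2J}{2s}\gtrsim\Omega\eta^2\gtrsim\frac{M^3}{\eta}.\tag{7}$$
In particular, $V\ge4(r+1)/|r-1|$. The drift of $\varepsilon/(r-1)$ is thus
$$-\frac{\varepsilon r}{(r-1)^2}\Big(V-\frac{2(r+1)}{r-1}\Big)\le-\frac{\varepsilon J}{4\mu_\tau}\le-\frac{c\,\dot\ell_\tau}{\Delta}.$$
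It follows that
$$\frac{\varepsilon}{r-1}+\frac{c(\ell_\tau-\ell)}{\Delta}\tag{8}$$
is a bounded supermartingale until the flow leaves the region.

(c) Here $\dot\ell_\tau\gtrsim\Delta/\varepsilon^2$, which bounds $\zeta$. The first term of (8) stays in $[-1/M,0]$, which bounds the expectation.

(b) Here (8) is nonnegative and starts at no more than $M^{-2}$. At an exit before time 1 it is at least $\min(c,1/M)$. Such an exit therefore has probability $O(1/M)$.

If there is no exit, (7) gives $w_1\ge c/\varepsilon+2B_1$. Test the definition of $F$ at time 1 on a bottom eigenvector of $W$. With $X_1$ the smallest eigenvalue for the spectrum at that time, Proposition 4 gives, conditionally on the flow,
$$F\le\Pr(X_1-t>s_1\chi_1^2)\lesssim\sqrt{\mathbb E(X_1-t)_+/s_1}\lesssim\sqrt\Omega\,e^{-c/\varepsilon-B_1}.$$
The mean of the right side tends to zero. Optional stopping proves (b). $\square$

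**Proposition 6:** If $\Omega\to\infty$, then $\Pr(X>\ell-x\Delta)\to F_1(x)$ for every real $x$.

**Proof:** The threshold $t=\ell-x\Delta$ is eventually positive, since $\ell\ge\Delta/\varepsilon^2$. Fix a large $M$. Start the flow at $s<\mu/2$ so small that $F$ is within $1/\Omega$ of $\Pr(X>t)$. By Proposition 5(c), with probability $1-O(M^{-1/2})$,
$$r_\zeta=1-\varepsilon M,\qquad x':=(\ell_\zeta-t)/\Delta\in[x,x+M^{-1/2}].$$

On this event put $y(z)=-w_{\zeta+\varepsilon^2z}/\varepsilon$. While $(z,y)$ stays in a bounded set, the ratios $\mu_\tau/\mu$, $\Omega_\tau/\Omega$, $r$ and $J/(\mu\Omega)$ tend to 1 uniformly. Equation (4) becomes
$$(\ell_\tau-t)/\Delta=x'+z+o(1),\qquad dy=(x'+z-y^2+o(1))\,dz+2\,d\tilde B_z,$$
with $y(0)=M+o(1)$ and a new Brownian motion $\tilde B$.

By Gronwall's inequality, $y$ stays within $o(1)$ of the solution of (2) with parameter $x'$ and noise $\tilde B$, until that solution leaves any fixed bounded set. That solution lies between the solutions $y_-$ and $y_+$ with parameters $x$ and $x+M^{-1/2}$. All of these processes are bounded above in probability on bounded time intervals.

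Fix $\delta>0$. By Lemma 3, for large $T$ we have $y_-(T)>3$ with probability at least $G(x,M)-\delta$. Apply Proposition 5(a) to the state reached at $z=T$. For large $T$ and $\Omega$ it gives $F\ge1-\delta$ on this event, apart from probability $o(1)$.

Similarly, for large $T$ the path $y_+$ explodes before $T$ with probability at least $1-G(x+M^{-1/2},M)-\delta$. On this event, apart from probability $o(1)$, the process $y$ reaches any prescribed negative level before $T$. If the level is low enough in terms of $T$ and $\delta$, Proposition 5(b) gives $F\le\delta$ at that moment.

Apply optional stopping in each case and let $\delta\to0$. Every limit point of $\Pr(X>t)$ lies between
$$G(x,M)-O(M^{-1/2})\qquad\text{and}\qquad G(x+M^{-1/2},M)+O(M^{-1/2}).$$
Both tend to $F_1(x)$ as $M\to\infty$, because $G$ is monotone in $x$ and $F_1$ is continuous. $\square$

### 5.2 Bounded edge dimension

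The remaining limits combine the hard-edge process with two infinite random matrices. These are real versions of the ergodic matrices in [11].

**Definition 3:** Take an integer $k$, numbers $a_0,\sigma\ge0$, a summable sequence $a_1\ge a_2\ge\dots\ge0$ and a square-summable sequence $b_1\ge b_2\ge\dots\ge0$. These parameters are *admissible* if either

- $k\ge1$ and $\sigma+b_k>0$, or
- $k\le0$, $a_0>0$ and $a_1=0$.

Let $\xi=\xi^{(|k|)}$, and let $y_j,g_j$ be infinite standard Gaussian vectors. Let $\Gamma_\infty$ be an infinite GOE matrix, with variance 1 off the diagonal and 2 on it. Take all of these independent, and set
$$T=\operatorname{diag}(\xi)^{-1/2}\Big(a_0I+\sum_{j\ge1}a_jy_jy_j'\Big)\operatorname{diag}(\xi)^{-1/2},\qquad E=\sigma\Gamma_\infty+\sum_{j\ge1}b_j(g_jg_j'-I).$$
The next proof shows that $T$ is trace class. Let $\theta_1\ge\theta_2\ge\cdots$ be its eigenvalues. Let $H$ be the diagonal matrix with $\max(k,0)$ zeros followed by $1/\theta_1,1/\theta_2,\dots$. Define
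$$Z=\inf_uu'(H+E)u,$$
where $u$ ranges over finitely supported unit vectors that vanish wherever $H$ is infinite.

**Proposition 7:** Split the eigenvalues into a head of size $m=d-k$ and a tail. Let $\tilde a_j$ be the reciprocals of the head and $\tilde b_j$ the tail, each in decreasing order and padded with zeros. Suppose that, for admissible parameters and all $j\ge1$,
$$\tilde a_j\to a_j,\qquad\sum_{j\ge1}\tilde a_j\to a_0+\sum_{j\ge1}a_j,\qquad\tilde b_j\to b_j,\qquad\sum_j\tilde b_j^2\to\sigma^2+\sum_jb_j^2.$$
Then $X-\sum_j\tilde b_j$ converges in law to $Z$. The variable $Z$ is finite and is not constant.

**Proof:** *(1) The head.* Let $A$ be the head's contribution to $W$, and let $N=\min(d,m)$. The reciprocals of the nonzero eigenvalues of $A$ are distributed as the eigenvalues of $\tilde T=S^{-1/2}RS^{-1/2}$. Here $S\sim\mathcal W(N,N+|k|)$, and $R$ is diagonal and independent of $S$.

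If $k\ge0$, then $R=\operatorname{diag}(\tilde a_j)$. If $k<0$, then $R$ has the eigenvalues of $(Q'\Lambda Q)^{-1}$, as in Proposition 4. In that case interlacing gives $\|R\|\to0$ and $\operatorname{tr}R\to a_0$, and we condition on $R$.

We may assume $N\to\infty$. Indeed, the $N\times N$ corner of an inverse $\mathcal W(N',N'+|k|)$ matrix is an inverse $\mathcal W(N,N+|k|)$ matrix. Padding $R$ with zeros therefore preserves the law of the nonzero eigenvalues.

In the eigenbasis of $S$,
$$\tilde T_{ij}=N(O'RO)_{ij}\big/\sqrt{\tilde\xi_i\tilde\xi_j},\qquad\tilde\xi_i=N\lambda_i^\uparrow(S),$$
where $O$ is Haar orthogonal and independent of $\tilde\xi$. The first $p$ columns of $\sqrt N\,O$ can be written as $\Gamma(\Gamma'\Gamma/N)^{-1/2}$ with $\Gamma$ Gaussian. The law of large numbers and Lemma 2(c) now show that every fixed corner of $\tilde T$ converges in law to that of $T$.

Adding $p\ge2$ Gaussian columns to the matrix defining $S$ gives a matrix $S_+$ with $\lambda_i^\uparrow(S_+)\le\lambda_{i+p}^\uparrow(S)$. Hence
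$$\mathbb E\sum_{i>p}1/\tilde\xi_i\le\mathbb E\operatorname{tr}S_+^{-1}/N\le1/(p-1).$$
Fatou's lemma gives the same bound for $\xi$. The expected trace of $\tilde T$ outside its $p\times p$ corner is thus at most $\operatorname{tr}R/(p-1)$, and similarly for $T$. Both matrices are positive semidefinite, so $\tilde T\to T$ in law in trace norm. Their eigenvalue sequences therefore converge in law in $\ell^1$.

*(2) The tail.* The matrix $\tilde E=\sum_j\tilde b_j(g_jg_j'-I)$ is orthogonally invariant and independent of $A$. We may therefore take $A$ diagonal with increasing entries. Extend the tail vectors $g_j$ to infinite Gaussian vectors. By the Lindeberg theorem, the corners of $\tilde E$ converge in law to those of $E$. Their entries have uniformly bounded second moments.

Put $\rho=(I+H)^{-1}$, and let $\tilde\rho$ be $(I+A)^{-1}$ padded with zeros. Step (1) and the moment bound show that
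$$(\tilde\rho,\ \tilde\rho^{1/2}\tilde E\tilde\rho^{1/2})\to(\rho,\ \rho^{1/2}E\rho^{1/2})$$
in law in Hilbert–Schmidt norm.

*(3) The smallest eigenvalue.* Conjugation by $\rho^{1/2}$ shows that $Z\ge t$ exactly when
$$\psi(t):=\sup_{\|v\|=1}v'\big[(1+t)\rho-\rho^{1/2}E\rho^{1/2}\big]v\le1.$$
The same criterion with tildes describes $X-\sum\tilde b_j$.

The function $\psi$ is convex, nondecreasing and unbounded above. Its limit at $-\infty$ is at most 0, because $\rho^{1/2}E\rho^{1/2}$ is compact and vanishes on $\ker\rho$. So $\psi$ crosses level 1 strictly, at a single finite point. That point is continuous under norm perturbations of the two operators. This proves finiteness and convergence.

*(4) Nondegeneracy.* We have $Z\le H_{11}+E_{11}$. If $\sigma>0$ or $\sum b_j=\infty$, the right side is unbounded below, so $Z$ is not constant.

Otherwise consider $Z+\sum b_j=\inf_uu'(H+\sum b_jg_jg_j')u$. This is almost surely positive. For $k\le0$ it is at least $\xi_1/a_0$. For $k\ge1$, suppose the form tends to zero along a sequence of unit vectors. Their coordinates beyond the first $k$ then tend to zero in norm. So do the contributions of those coordinates to $g_1'u,\dots,g_k'u$, because $\sum_i\theta_ig_{j,k+i}^2<\infty$. This contradicts $b_k>0$ and the invertibility of a $k\times k$ Gaussian matrix.

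On the other hand, $Z+\sum b_j\le H_{11}+\sum b_jg_{j,1}^2$, which is arbitrarily small with positive probability. For $k\le0$ this uses the same property of $\xi_1$. To check it, note from the Wishart eigenvalue density that the density of $\lambda_{\min}(S)$, divided by $x^{(|k|-1)/2}$, is nonincreasing. Thus $\Pr(\xi_1\le\delta x)\ge\delta^{(|k|+1)/2}\Pr(\xi_1<x)$ for $0<\delta<1$. $\square$

### 5.3 Classification

We can now state the main result. Write $\mathrm{TW}_1$ for a variable with distribution function $F_1$.

**Theorem 2:** Consider any sequence of pairs $(K,d)$ with $2\le d\le\operatorname{rank}K$, compressed by Gaussian projections.

(a) If $\Omega\to\infty$, then $(d\nu-\ell)/\Delta$ converges in law to $-\mathrm{TW}_1$.

(b) If $\Omega$ is bounded, every subsequence has a further subsequence on which $(d\nu-\ell)/\Delta$ converges in law to a translate of an admissible $Z$.

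(c) Over all such sequences, and all deterministic centerings and positive scalings, the nondegenerate limit laws of $\nu$ are exactly those of $-\mathrm{TW}_1$ and of the admissible $Z$, up to location and scale. A sequence has the limit $-\mathrm{TW}_1$ under some normalization if and only if $\Omega\to\infty$.

**Proof:** Part (a) is Proposition 6.

For (b), rescale $K$ so that $\mu\sqrt\Omega=1$. Then $\Delta$ stays between two positive constants, and the admissible family is closed under scaling. From the definitions,
$$\sum_{p_j\le1/2}\lambda_j^2\le8,\qquad\sum_{p_j>1/2}\frac1{\lambda_j}\le8\Omega^{3/2},\qquad\big|\#\{j:p_j>1/2\}-(d-1)\big|\le4\omega.\tag{9}$$
Pass to a subsequence on which each $\lambda_{d-1+i}$, $i\ge1$, converges in $[0,\infty]$. Missing eigenvalues are read as zero. There are two cases.

*If $\lambda_d$ stays bounded,* take the head to be $\{j<d:p_j>1/2\}$. By (9), the quantities $k\ge1$, $\sum\tilde a_j$ and $\sum\tilde b_j^2$ are bounded. The limits required in Proposition 7 therefore exist on a further subsequence, with $k$ constant. Since $\sum_{j\ge d}\lambda_j^2\ge\mu^2\omega\ge1/2$, we get $\sigma+b_k>0$.

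*If $\lambda_d\to\infty$,* let $l\ge1$ count the indices $i$ with $\lambda_{d-1+i}\to\infty$. It is finite by (9). Take the first $d-1+l$ eigenvalues as the head, so that $k=1-l\le0$. Again the required limits exist on a subsequence, and $a_1=0$. Eventually $p_d>1/2$, so $\omega>1/4$ and $\mu\le\sqrt{24}$. Then $\sum_{j<d}1/\lambda_j\ge\omega/(2\mu)$ gives $a_0>0$.

In both cases the parameters are admissible. The difference $\sum\tilde b_j-\ell$ is also bounded. Indeed, by (6), the indices with $p_j\le1/2$ contribute at most $6\mu\Omega$. The other indices contribute at most $2\mu\Omega$ to $\ell$, and boundedly many bounded terms to $\sum\tilde b_j$. Proposition 7 now gives (b).

For (c), parts (a) and (b) and the convergence of types theorem show that no other limit occurs. To realize a given admissible $Z$, let $N\to\infty$ and choose:

- as head reciprocals, the positive numbers among $a_1,\dots,a_N$, together with $N$ copies of $(a_0+1/N)/N$;
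- as tail, the positive numbers among $b_1,\dots,b_N$, together with $N$ copies of $(\sigma+1/N)/\sqrt N$;
- as $d$, the size of the head plus $k$.

Proposition 7 applies to this sequence.

Finally, by (5), every limit in (b) has a sub-Gaussian lower tail. By Lemma 3, $-\mathrm{TW}_1$ does not. A sequence with a Tracy–Widom limit therefore has no subsequence on which $\Omega$ is bounded. $\square$

**Corollary 1:** The variables $(d\nu-\ell)/\Delta$ form a tight family over all $K$ and $2\le d\le\operatorname{rank}K$. There is an absolute $c>0$ such that $\Pr(|\nu-u|\ge c\Delta/d)\ge c$ for every such pair and every real $u$.

**Proof:** By Theorem 2, any sequence of counterexamples to either claim would have a subsequence with a finite, nonconstant limit. This is impossible. $\square$

## 6 Examples and Oblique Projections

**Exponential spectra.** Let $\lambda_j=e^{-j/h}$, with $h\to\infty$, $d/h\to\infty$ and $D\ge2d$. Riemann sums give $\sum p_j^2=h\log(1/\mu)-h+o(h)$. Hence
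$$\mu\sim\lambda_d/e,\qquad\ell\sim h\lambda_d/e,\qquad\Omega\sim h/2.$$
So $d\nu/(h\lambda_d)\to1/e$ in probability, and the fluctuations are Tracy–Widom however slowly $h$ grows. The lower bounds of [6, 3] for $d\nu$ are $O(de^{-2d/h})$. They capture only a fraction $O((d/h)e^{-d/h})$ of the true value.

**The dimensions do not determine the law.** Let $D=2d\to\infty$. For $K=I$ the limit is Tracy–Widom. Now fix $k\ge1$ and raise the first $d-k$ eigenvalues to $d^2$. Proposition 7, applied to $K/\sqrt d$, shows that $\sqrt d(\nu-1)$ converges to the smallest eigenvalue of a $k\times k$ GOE matrix. For $k=1$ this limit is Gaussian.

**Many weak features.** Take $d$ eigenvalues equal to $d$ and $m$ more equal to $\sigma/\sqrt m$, with $d,m\to\infty$. Then $d\nu-\sigma\sqrt m$ converges to the bottom of the spectrum of $\operatorname{diag}(\xi^{(0)})+\sigma\Gamma_\infty$. The weak features shift the hard edge and add GOE noise to it.

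**Oblique systems.** Let $\Psi=\Phi C'$, let $\hat P$ be the pathwise shift, and take $0\le\gamma<1$ and $0\le\beta\le1$. Up to the factor $1/n$, the algorithm of [9] inverts
$$A_\beta=\Psi'L_\beta\Psi/n,\qquad L_\beta=(I-\beta\gamma\hat P)'(I-\gamma\hat P).$$
The choice $\beta=0$ gives FP and $\beta=1$ gives BR.

**Corollary 2:** Let $2\le d\le\operatorname{rank}K$ and $\alpha=(1-\gamma)(1-\beta\gamma)$. Theorems 1 and 2 apply to the smallest eigenvalue of $(A_\beta+A_\beta')/2$, with $K$ replaced by $K_\beta=\Phi'(L_\beta+L_\beta')\Phi/(2n)$. The least singular value of $A_\beta$ satisfies
$$\alpha\nu\le\sigma_{\min}(A_\beta)\le16\nu/\alpha.$$

**Proof:** For a unit vector $x$,
$$x'L_\beta x\ge(1-\gamma\|\hat Px\|)(1-\beta\gamma\|\hat Px\|)\ge\alpha.$$
So $K_\beta$ is positive semidefinite with the same rank as $K$. The symmetric part of $A_\beta$ is $CK_\beta C'$, which gives the first claim.

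For the second, write $A_\beta=(CKC')^{1/2}L(CKC')^{1/2}$, where $L$ is an orthogonal compression of $L_\beta$. We have $x'Lx\ge\alpha\|x\|^2$ and $\|L\|\le4$, and hence $x'L^{-1}x\ge\alpha\|x\|^2/16$. The first inequality gives $\sigma_{\min}(A_\beta)\ge\alpha\nu$. The last gives $\|A_\beta^{-1}\|\ge\alpha/(16\nu)$. $\square$

## 7 Summary

We determined how far the nonsingularity theorem of [9] can be sharpened for Gaussian projections under its own rank condition. The compressed Gramian has smallest eigenvalue of order $\ell/d$. The factor $\sqrt{d/\nu}$ in the error bound of [9] therefore has typical order $d/\sqrt\ell$, which can be computed for each candidate $d$ before a projection is drawn. No prediction made before the draw can locate $\nu$ on a scale finer than $\Delta/d$. At that scale we identified every limit law, and showed that the Tracy–Widom law appears exactly when the edge dimension diverges.

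These results concern the conditioning of the compressed system. They are not lower bounds on the value error of arbitrary estimators. Natural next questions are which of the limit laws persist for sparse or structured projections, and what the limit laws are for the least singular value of the nonsymmetric matrix $A_\beta$ when $\beta<1$.
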